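# Inverse regression for ridge recovery with independent inputs: the worst-case bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian inputs, sliced inverse regression (SIR) and sliced average variance estimation (SAVE) target directions in the central subspace of a ridge function. We ask how much of this guarantee survives for inputs that are uniform on a cube. For SIR the answer is governed by $\kappa_n$, the least mean conditional variance of a standardized linear form given $n$ forms orthogonal to it, over cubes of all dimensions. We prove that $0.44/(n+3)\le\kappa_n\le 6/(n+3)$ for every $n$. For all sufficiently large $n$ we prove that $\kappa_n=6(n+1)/((n+2)(n+3))$, find all extremal subspaces, and determine the worst subspace error of unsliced inverse regression at each eigenvalue up to a factor $1+O(1/n)$. The extremal function is the mean of the inputs minus their midrange. For $n\ge2$, SIR returns the one direction along which this function is constant, and so does unsliced SAVE for $n\ge6$. We also determine $\kappa_n$ up to absolute constants for independent inputs with any common log-concave density.

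## 1. Introduction

Glaws, Constantine and Cook [1] study SIR [2] and SAVE [3] as numerical methods for recovering the subspace of a ridge function $f(x)=g(A^Tx)$, where $A\in\mathbb R^{m\times n}$. They show that eigenspaces computed from $N$ samples approach those of a population matrix at the rate $N^{-1/2}$, divided by a spectral gap. Their inputs have independent components, and they name the Gaussian measure and the uniform measure on a box as the usual choices.

To place the population eigenspaces inside $\operatorname{colspan}(A)$, they rely on elliptical symmetry. By Maxwell's theorem, independent inputs have this symmetry only if they are Gaussian. On the cube there is therefore a second error, which does not decrease with $N$. This paper bounds that error and shows that the bound is attained.

The main result is an inequality for sections of the cube. Let $x$ be uniform on $[-\sqrt3,\sqrt3]^m$, and let $b$ be a unit vector orthogonal to the $n$ columns of $A$. There is an absolute constant $n_0$ such that, for all $m>n\ge n_0$,

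$$
\mathbb E\operatorname{Var}[\,b^Tx\mid A^Tx\,]\;\ge\;\kappa_n^*:=\frac{6(n+1)}{(n+2)(n+3)} .
\tag{1.1}
$$

Up to symmetries of the cube, equality holds for exactly one pair $(\operatorname{colspan}(A),b)$. Some restriction on $n$ is needed, since (1.1) is false for $n=1$, and our proof gives no useful value of $n_0$. For every $n$, the inequality holds with $0.44/(n+3)$ on the right.

For large $n$, it follows that a SIR eigenvector with eigenvalue $1-\delta$ has squared distance at most $\delta/\kappa_n^*\approx n\delta/6$ from $\operatorname{colspan}(A)$. We construct ridge functions that attain this bound up to a factor $1+O(1/n)$ for every $\delta\le\kappa_n^*$. At $\delta=\kappa_n^*$ the leading eigenvector is orthogonal to the central subspace, although the spectral gap tends to one.

The closest earlier work is the bias bound of Duan and Li [4] for one ridge direction. It is expressed through a measure of nonlinearity that depends on the unknown direction. We evaluate the worst case of that measure. Hall and Li [5] and Steinberger and Leeb [6] show that the nonlinearity is small for most subspaces when $m$ is large relative to $n$, which leaves the worst case open. The minimax theory of SIR assumes the linearity condition [7], and other work changes the estimator to avoid that condition [8, 9].

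When $m=n+1$ and $b$ is the diagonal, the left side of (1.1) is $m$ times the variance of Pitman's location estimator [10]. For uniform data this estimator is the midrange, so the value $\kappa_n^*$ is classical. It is also classical that, for $m\ge3$, only the Gaussian law gives the value one [11]. What we add is the lower bound over all dimensions and subspaces. Sharp bounds are known for the volumes of sections of the cube [12, 13], but we know of no earlier determination of the smallest mean variance of those sections.

Section 2 fixes notation and reduces the bias of SIR to a conditional variance. Section 3 bounds this variance for log-concave inputs and then proves (1.1). Section 4 applies the results to SIR and SAVE, and Section 5 works out three examples.

## 2. Inverse regression with independent inputs

**Assumption 1** (Standardized independent inputs). The components of $x\in\mathbb R^m$ are independent with a common density $p$ of mean zero and variance one.

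By *the cube* we mean that $p$ is uniform on $[-\sqrt3,\sqrt3]$. Standardization reduces the uniform measure on any box to this case.

A *ridge function with $n$ directions* is $y=f(x)=g(A^Tx)$, where $g$ is measurable, $A\in\mathbb R^{m\times n}$ has orthonormal columns, and $n<m$. We write $\mathcal S=\operatorname{colspan}(A)$. The smallest such subspace is the central subspace of $f$.

Let $h(y)$ be the index of the slice containing $y$ in a finite partition of the line into intervals. The population matrices of the two methods are

$$
C_{\rm SIR}=\operatorname{Cov}\big[\mathbb E[x\mid h(y)]\big],\qquad
C_{\rm SAVE}=\mathbb E\big[(I-\operatorname{Cov}[x\mid h(y)])^2\big].
$$

Replacing $h(y)$ by $y$ gives the unsliced matrices $C_{\rm IR}$ and $C_{\rm AVE}$. Eigenvalues are listed in decreasing order. For a unit vector $b\perp\mathcal S$, put

$$
V=V(A,b)=\mathbb E\operatorname{Var}[\,b^Tx\mid A^Tx\,].
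$$

The linearity condition of SIR says that $V(A,b)=1$ for all such $b$.

**Problem 1** (Worst-case nonlinearity). Determine $\kappa_n(p)=\inf V(A,b)$, where the infimum is over all $m>n$, all $A$, and all unit vectors $b\perp\mathcal S$.

For the cube we write $\kappa_n$. The next proposition is the bound of Duan and Li [4], stated for $n$ directions.

**Proposition 2.1.** *Under Assumption 1, let $C$ be $C_{\rm IR}$ or $C_{\rm SIR}$ for a ridge function with $n$ directions. Let $0<\kappa<1$ with $\kappa\le\kappa_n(p)$. Then $\lambda_{n+1}(C)\le1-\kappa$. Moreover, every unit vector $w$ in the span of the eigenvectors with eigenvalues at least $\lambda>0$ satisfies*

$$
\operatorname{dist}(w,\mathcal S)^2\le\frac{1-\lambda}{\lambda}\cdot\frac{1-\kappa}{\kappa}.
\tag{2.1}
$$

*Proof.* The matrix $\mathbb E\operatorname{Cov}[x\mid A^Tx]$ vanishes on $\mathcal S$ and is at least $\kappa$ on $\mathcal S^\perp$. Since $y$ is a function of $A^Tx$,

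$$
C\preceq I-\mathbb E\operatorname{Cov}[x\mid A^Tx]\preceq M:=I-\kappa(I-AA^T).
$$

This proves the first claim. For the second, evaluate $\lambda ww^T\preceq C\preceq M$ at $M^{-1}w$. We obtain

$$
\frac1\lambda\ge w^TM^{-1}w=1+\frac{\kappa}{1-\kappa}\operatorname{dist}(w,\mathcal S)^2 .\qquad\square
$$

## 3. The worst-case conditional variance

Throughout this section, $k=n+1$ and $U=[A\ \ b]\in\mathbb R^{m\times k}$. Index sets used as subscripts select entries, rows or submatrices. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Call $v\in\mathbb R^m$ *admissible* if $A^Tv=0$ and $b^Tv=1$. Moving along such a vector changes $b^Tx$ and leaves $A^Tx$ fixed. This suggests a Cramér–Rao bound for $V$, but the uniform density has infinite Fisher information. We therefore split off a smooth part of $p$, a standard device (see, e.g., [14]), and choose $v$ after seeing which coordinates came from that part.

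A *splitting* of $p$ with parameters $(\varepsilon,J)$, where $0\le\varepsilon<1$, is an absolutely continuous probability density $q$ on $\mathbb R$ such that

$$
(1-\varepsilon)q\le p,\qquad \int (q')^2/q=J<\infty .
$$

Partition $\{1,\dots,m\}$ into sets $H$ and $L$. Given $x$, mark each $i\in L$ independently with probability $1-(1-\varepsilon)q(x_i)/p(x_i)$, and let $B$ be the marked set. Then $B$ contains each element of $L$ independently with probability $\varepsilon$. Given $B$, the coordinates are independent, those in $H$ have density $p$, and those in $L\setminus B$ have density $q$.

Let $V_B$ be the value of $V$ under this conditional law. Further conditioning reduces the mean conditional variance, so

$$
V\ge\mathbb E[V_B].
\tag{3.1}
$$

We use this construction either with $H=\emptyset$ or with $p$ rescaled to be uniform on $[0,1]$. Fix $B$. A *test pair* $(\chi,\xi)$ consists of

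- a vector $\xi$ with $A^T\xi=0$ and $\xi_B=0$, and
- a Lipschitz function $\chi$ of $x_H\in[0,1]^H$ that vanishes on each face $x_i\in\{0,1\}$ for which $i\in H$ and $\xi_i\neq0$.

If $H=\emptyset$, then $\chi$ is a constant. The *score* of the pair is

$$
D=-\partial_\xi\chi-\chi\sum_{i\in L\setminus B}\xi_i\,\frac{q'(x_i)}{q(x_i)} .
$$

The first lemma is a weighted Cramér–Rao inequality of the kind studied in [15].

**Lemma 3.1.** *Take expectations conditionally on $B$. If $D$ and $\tilde D$ are the scores of test pairs $(\chi,\xi)$ and $(\tilde\chi,\tilde\xi)$, then*

$$
\mathbb E[D\,b^Tx]=(b^T\xi)\,\mathbb E\chi,\qquad
\mathbb E[D\tilde D]=\mathbb E[\partial_\xi\chi\;\partial_{\tilde\xi}\tilde\chi]+J\,\xi_L^T\tilde\xi_L\,\mathbb E[\chi\tilde\chi].
\tag{3.2}
$$

*Every linear combination $Z$ of scores satisfies*

$$
V_B\ge2\,\mathbb E[Z\,b^Tx]-\mathbb E[Z^2].
\tag{3.3}
$$

*Proof.* Integration by parts in each coordinate with $\xi_i\ne0$ gives $\mathbb E[D\psi]=\mathbb E[\chi\,\partial_\xi\psi]$ for smooth $\psi$ with bounded gradient. Taking $\psi=b^Tx$ gives the first identity. The second holds because the variables $q'(x_i)/q(x_i)$ have mean zero and variance $J$, and are independent of each other and of $x_H$.

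Taking $\psi$ to be a function of $A^Tx$ shows that $\mathbb E[D\mid A^Tx]=0$. Expanding $\mathbb E\big[(b^Tx-\mathbb E[b^Tx\mid A^Tx]-Z)^2\big]\ge0$ now gives (3.3). $\square$

The second lemma removes the dependence on $m$.

**Lemma 3.2.** *If $p$ has a splitting with parameters $(\varepsilon,J)$, then $V\ge(1-\varepsilon)^k/J$.*

*Proof.* Take $H=\emptyset$ and put $M=U_{B^c}^TU_{B^c}\preceq I$. If $M$ is invertible, define $v_B=0$ and $v_{B^c}=U_{B^c}M^{-1}e_k$. Then $v$ is admissible, and

$$
\|v\|^2=e_k^TM^{-1}e_k\le1/\det M .
$$

Optimizing (3.3) over multiples of the score of $(1,v)$ gives $V_B\ge1/(J\|v\|^2)\ge\det M/J$. The resulting bound is trivial if $M$ is singular. By the Cauchy–Binet formula,

$$
\mathbb E\det M=\sum_{|T|=k}(\det U_T)^2\,\mathbb P[T\cap B=\emptyset]=(1-\varepsilon)^k .
$$

The claim follows from (3.1). $\square$

### 3.1. Log-concave inputs

For a log-concave density $p$, let

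$$
a(\theta)=\int\sqrt{p(t)\,p(t+\theta)}\,dt .
$$

This function is continuous and even, and it is log-concave by Prékopa's theorem. It equals one only at $\theta=0$ and tends to zero at infinity. Let $\theta_k>0$ be the solution of $a(\theta_k)=e^{-1/k}$. This is the usual Hellinger scale for estimating a location from $k$ observations [16].

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every standardized log-concave density $p$ and every $n\ge1$,*

$$
c\,(n+1)\,\theta_{n+1}^2\le\kappa_n(p)\le8\,(n+1)\,\theta_{n+1}^2 .
$$

*Proof.* For the upper bound, take $m=k$ and $b=\mathbf 1/\sqrt k$. Given $A^Tx$, the mean of the coordinates has a log-concave density $\pi$, with standard deviation $\sigma$. Thus $V=k\,\mathbb E\sigma^2$.

Every log-concave density satisfies $\sigma\sup\pi\le1$ [17]. Since $\pi$ is unimodal, for $\theta>0$ we have

$$
\int\sqrt{\pi(s)\pi(s+\theta)}\,ds\ge\int\min\{\pi(s),\pi(s+\theta)\}\,ds\ge(1-\theta/\sigma)_+ .
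$$

The expectation of the left side is $a(\theta)^k$. By log-concavity, $a(\theta)^k\le e^{-\theta/\theta_k}$ for $\theta\ge\theta_k$. Multiplying by $\theta$ and integrating gives

$$
\tfrac16\,\mathbb E\sigma^2\le\int_0^\infty\theta\,a(\theta)^k\,d\theta\le\Big(\tfrac12+\tfrac2e\Big)\theta_k^2 ,
$$

which proves the upper bound.

For the lower bound we construct a splitting. Define $\theta$ by $3\theta=\theta_k/52$. Convexity of $-\log a$ gives

$$
\eta:=\int\big(\sqrt{p(t\pm3\theta)}-\sqrt{p(t)}\big)^2dt=2\big(1-a(3\theta)\big)\le\frac1{26k}.
$$

Write $p=e^{-W}$ with $W$ convex and lower semicontinuous. Let $T$ be the closed interval of points where $W$ has a subgradient in $[-1/\theta,1/\theta]$. It contains the mode, and its endpoints $t_-\le t_+$ may be infinite. Put

$$
\zeta(t)=\min\{1,\operatorname{dist}(t,T^c)/\theta\}.
$$

Suppose $p(t)>0$ and $t\ge\max\{t_-,t_+-\theta\}$. Between $t$ and $t+3\theta$, the function $W$ falls by at most $1$ before $t_+$ and rises by at least $2$ after it. Hence $W(t+3\theta)\ge W(t)+1$. Likewise $W(t-3\theta)\ge W(t)+1$ when $t\le\min\{t_+,t_-+\theta\}$. These two ranges cover $\{\zeta<1\}$, so

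$$
\int_{\{\zeta<1\}}p\le\frac{2\eta}{(1-e^{-1/2})^2}\le13\eta .
$$

For almost every $t\in T$, convexity gives, for one choice of sign,

$$
1-\sqrt{p(t\pm3\theta)/p(t)}\ge1-e^{-3\theta|W'(t)|/2}\ge(1-e^{-3/2})\,\theta\,|W'(t)| .
$$

Therefore $\theta^2\int_T(W')^2p\le4\eta$.

Define $q$ and $\varepsilon$ by $(1-\varepsilon)q=\zeta^2p$. Then $q$ is absolutely continuous, $\varepsilon\le13\eta\le1/(2k)$, and

$$
(1-\varepsilon)J=\int_T(2\zeta'-\zeta W')^2p\le\frac{112\,\eta}{\theta^2}\le\frac{C}{k\theta_k^2}.
$$

Lemma 3.2 completes the proof. $\square$

Thus, for any log-concave marginal, the diagonal in dimension $n+1$ is the worst configuration up to a constant factor. We next show that on the cube it is exactly the worst when $n$ is large.

### 3.2. Uniform inputs

In the lemmas and proofs of this subsection we work on $[0,1]^m$, which divides $V$ by $12$. Put

$$
\gamma(j)=\frac{2(j+1)(j+2)}{j}=2j+6+\frac4j,\qquad\text{so that}\qquad\frac{\kappa_n^*}{12}=\frac1{\gamma(k)} .
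$$

We begin with chords. For $x$ uniform on $[0,1]^j$ and $v\in\mathbb R^j\setminus\{0\}$, let $\tau_\pm$ be the largest $t\ge0$ with $x\pm tv\in[0,1]^j$. Define

$$
\chi_v=\tfrac12\tau_+\tau_-,\qquad G(t)=\prod_i(1-t|v_i|)_+,\qquad\phi(v)=\tfrac12\int_0^\infty t\,G(t)\,dt .
$$

**Lemma 3.4.**

(a) *We have $\mathbb E\chi_v=\frac14\mathbb E(\tau_+-\tau_-)^2=\phi(v)$ and $\mathbb E\chi_v^2\le4\phi(v)^2$.*

(b) *If all $|v_i|$ are equal, then $\phi(v)\|v\|^2=1/\gamma(j)$. If $j\ge192$, every other $v$ gives a strictly larger value.*

*Proof.* (a) We have $\mathbb P[\tau_+>s,\ \tau_->t]=G(s+t)$. Integration gives

$$
\mathbb E\tau_\pm^2=4\phi,\qquad\mathbb E\tau_+\tau_-=2\phi,\qquad\mathbb E\chi_v^2=\tfrac16\int_0^\infty t^3G(t)\,dt .
$$

Choose $\lambda>0$ with $\lambda^{-2}=2\phi$, so that $\int_0^\infty t\,(G-e^{-\lambda t})\,dt=0$. Since $\log G$ is concave and $G(0)=1$, the difference $G-e^{-\lambda t}$ is nonnegative up to some $t_0$ and nonpositive afterwards. Multiplying it by $t(t^2-t_0^2)$ and integrating gives $\int_0^\infty t^3G\,dt\le6\lambda^{-4}=24\phi^2$.

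(b) The first claim is a beta integral. For the second, let $v\ge0$ minimize $\phi$ on the unit sphere. If $\|v\|_1\le4\sqrt2$, then $G(t)\ge1-t\|v\|_1$ gives $\phi(v)\ge1/384>1/\gamma(j)$. Hence $\|v\|_1>4\sqrt2$.

Suppose two entries differ, say $v_1>v_2$. Put $r=v_1+v_2\le\sqrt2$ and $s=\|v\|_1-r>3r$. Rotate $(v_1,v_2)$ with velocity $(-v_2,v_1)$. The right derivative of $\phi$ is

$$
-\tfrac12(v_1-v_2)\int_0^{1/v_1}(1-rt)\;t^2\prod_{i\ge3}(1-tv_i)_+\,dt .
$$

The weight multiplying $1-rt$ is $t^2e^{-st}$ times a nonincreasing function. The mean of $t$ under this weight is therefore at most $3/s<1/r$. So the derivative is negative, contradicting minimality. $\square$

For $0<\varepsilon\le1/2$ we split the uniform density on $[0,1]$ by

$$
(1-\varepsilon)q(t)=\sin^2\Big(\frac{\pi\min\{t,1-t,\varepsilon\}}{2\varepsilon}\Big),
\qquad J=\frac{\pi^2}{\varepsilon(1-\varepsilon)} .
\tag{3.4}
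$$

**Theorem 3.5.** *For the cube and every $n\ge1$,*

$$
\frac{0.44}{n+3}\le\kappa_n\le\kappa_n^*\le\frac6{n+3}.
$$

*Proof.* Lemma 3.2 and (3.4) with $\varepsilon=1/(n+3)$ give

$$
\kappa_n\ge\frac{12}{\pi^2}\,\varepsilon(1-\varepsilon)^{n+2}\ge\frac{12}{\pi^2e\,(n+3)} .
$$

For the upper bound, take $m=k$ and $b=\mathbf 1/\sqrt k$. Given $A^Tx$, the point $x$ is uniform on a chord parallel to $b$. Its signed distance from the midpoint of that chord is $(\tau_--\tau_+)/2$. Lemma 3.4 gives $V=\phi(b)=1/\gamma(k)$. $\square$

To obtain the exact constant, we treat the coordinates in $H$ by chords and split only those in $L$. Let

$$
Q=I-UU^T,\qquad\beta=\|b_L\|^2 .
$$

When $Q_{BB}$ is invertible, or $B$ is empty, define

$$
v^B=b-Q_{\cdot B}\,Q_{BB}^{-1}\,b_B,\qquad\Delta=b_B^TQ_{BB}^{-1}b_B .
\tag{3.5}
$$

The vector $v^B$ is admissible and vanishes on $B$. It satisfies $\|v^B-b\|^2=\Delta$ and $\|v^B\|^2=1+\Delta$.

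**Lemma 3.6.** *Let $k\ge4000$, use (3.4) with $\varepsilon=40/k$, and let $j\ge\max\{|H|,3k/4\}$ be an integer.*

(a) *Every admissible $v$ with $v_B=0$ satisfies, with the convention $1/\phi(0)=0$,*

$$
\frac1{V_B}\le\frac1{\phi(v_H)}+k\|v_L\|^2\le\gamma(j)\|v_H\|^2+k\|v_L\|^2 .
$$

(b) *Let $\mathcal E$ be an event determined by $B$ on which (3.5) is defined. If $\mathbb P[\mathcal E]\ge3/4$ and $\mathbb E[\Delta;\mathcal E]\le\beta/16$, then*

$$
\gamma(j)\,V\ge\mathbb P[\mathcal E]+\beta/24 .
$$

*Proof.* The choice of $\varepsilon$ gives $4J\le k$.

(a) If $v_H=0$, use the test pair $(1,v)$. Otherwise $(\chi_{v_H},v)$ is a test pair, and $\partial_v\chi_{v_H}=(\tau_+-\tau_-)/2$. Write $\phi=\phi(v_H)$. By (3.2) and Lemma 3.4(a), its score $D_0$ satisfies

$$
\mathbb E[D_0\,b^Tx]=\phi,\qquad\mathbb E D_0^2\le\phi+k\phi^2\|v_L\|^2 .
\tag{3.6}
$$

Optimizing (3.3) over multiples of $D_0$ gives the first inequality. The second is Lemma 3.4(b), applied to $v_H$ padded with zeros.

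(b) On $\mathcal E$ take $v=v^B$. We have $k\le\frac23\gamma(j)$ and $\|v_L\|^2\ge\beta/2-\Delta$. Part (a) gives

$$
\frac1{V_B}\le\gamma(j)\Big(\|v\|^2-\tfrac13\|v_L\|^2\Big)\le\gamma(j)\Big(1+\tfrac43\Delta-\tfrac16\beta\Big).
$$

Since $1/(1+u)\ge1-u$ for $u>-1$, (3.1) yields

$$
\gamma(j)V\ge(1+\beta/6)\,\mathbb P[\mathcal E]-\tfrac43\,\mathbb E[\Delta;\mathcal E]\ge\mathbb P[\mathcal E]+\beta/8-\beta/12 .\qquad\square
$$

**Theorem 3.7.** *There is an absolute constant $n_0$ such that $\kappa_n=\kappa_n^*$ for the cube and all $n\ge n_0$. For these $n$, a pair $(A,b)$ attains the infimum if and only if, after permuting coordinates and changing their signs,*

$$
b=\frac{e_1+\dots+e_{n+1}}{\sqrt{n+1}},\qquad\operatorname{colspan}(A)=\operatorname{span}\{e_1,\dots,e_{n+1}\}\cap b^\perp .
$$

*Proof.* The stated pair has $V=1/\gamma(k)$, as in Theorem 3.5. Conversely, suppose that $k$ is large and

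$$
V\le1/\gamma(k).
\tag{3.7}
$$

We show that $(A,b)$ has the stated form. Throughout, $\varepsilon=40/k$ and $K=10^5$.

For integers $0\le d\le k/4$ we have $\gamma(k-d)/\gamma(k)\le1-d/(2k)$. So whenever Lemma 3.6(b) applies with $j=k-d$ and $d\ge0$, assumption (3.7) gives

$$
\frac d{2k}+\frac\beta{24}\le\mathbb P[\mathcal E^c].
\tag{3.8}
$$

**Step 1: about $k$ rows of $U$ have norm close to one.** Let $u_i\in\mathbb R^k$ be the rows of $U$, so that $Q_{ii}=1-\|u_i\|^2$ and $\sum_i\|u_i\|^2=k$. Put

$$
H=\{i:Q_{ii}<K/k\},\qquad\Lambda=\sum_{i\in L}\|u_i\|^2\le k .
$$

Then $|H|(1-K/k)\le k$, so $|H|\le k+2K$. Also

$$
\Lambda=k-|H|+\sum_{i\in H}Q_{ii}\le k-|H|+2K .
\tag{3.9}
$$

For $i,l\in L$ let $\Gamma_{il}=Q_{il}/\sqrt{Q_{ii}Q_{ll}}$. Since $Q$ is a projection, $\sum_{l\ne i}Q_{il}^2=Q_{ii}\|u_i\|^2$. Hence

$$
\sum_{l\in L\setminus\{i\}}\Gamma_{il}^2\le\frac kK\|u_i\|^2 .
$$

Let $\mathcal E$ be the event that $\sum_{i\ne l\in B}\Gamma_{il}^2\le1/4$. Markov's inequality gives

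$$
\mathbb P[\mathcal E^c]\le\frac{4\varepsilon^2k\Lambda}K\le\frac{\Lambda}{10k}.
$$

On $\mathcal E$ we have $\Gamma_{BB}\succeq\frac12I$, and thus $Q_{BB}\succeq\frac K{2k}I$. Therefore $\mathbb E[\Delta;\mathcal E]\le2k\varepsilon\beta/K\le\beta/16$.

Apply Lemma 3.6(b) with $j=\max\{|H|,\lceil3k/4\rceil\}$, and put $d=k-j$. If $d\ge0$, then (3.8) gives $5d\le\Lambda\le k$. This forces $j=|H|$, and (3.9) then gives $5d\le d+2K$. If $d<0$, then $|H|>k$. In both cases

$$
k-K/2\le|H|\le k+2K,\qquad\Lambda\le3K .
\tag{3.10}
$$

**Step 2: $\|Q_{HH}\|_2\le1/2$.** Suppose that this fails along a sequence of pairs satisfying (3.7) with $k\to\infty$. We will find a second score that improves the chord bound by a constant factor.

There is a unit vector $\xi^0$ in the range of $Q$ with $\|\xi^0_H\|^2>1/2$. By (3.10) and Markov's inequality, the event

$$
\|U_B\|_F^2+\|\xi^0_B\|^2\le k^{-1/2}
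$$

has probability $1-o(1)$. By (3.1) and (3.7), we can fix a set $B$ in this event with

$$
V_B\le\frac{1+o(1)}{2k}.
\tag{3.11}
$$

For this set, $Q_{BB}=I-U_BU_B^T\succeq\frac12I$ and $\|b_B\|=o(1)$. Put

$$
v=v^B,\qquad\xi=\xi^0-Q_{\cdot B}Q_{BB}^{-1}\xi^0_B .
$$

Then $\|v-b\|=o(1)$ and $\|\xi-\xi^0\|=o(1)$. The vector $\xi$ is the orthogonal projection of $\xi^0$ onto the vectors in the range of $Q$ that vanish on $B$. In particular $A^T\xi=0$, $b^T\xi=0$, and

$$
|\xi_i|\le\sqrt{Q_{ii}}\le\sqrt{K/k}\qquad(i\in H).
$$

We first show that $v_H$ is nearly flat. Combining (3.11) with Lemma 3.6(a) for $j=|H|$ gives $\|v_L\|=o(1)$, and then $2k\phi(v_H)\to1$. Since $1-u\ge e^{-u-u^2}$ on $[0,1/2]$ and $\|v\|\le2$,

$$
2k\phi(v_H)\ge\int_0^{\sqrt k/4}s\,\exp\Big(-\frac{s\|v_H\|_1}{\sqrt k}-\frac{4s^2}k\Big)\,ds .
$$

It follows that $\|v_H\|_1\ge(1-o(1))\sqrt k$. Reflect coordinates so that $v\ge0$. Then

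$$
\sum_{i\in H}(v_i-k^{-1/2})^2=\|v_H\|^2-\frac{2\|v_H\|_1}{\sqrt k}+\frac{|H|}k=o(1).
\tag{3.12}
$$

The numbers $z_i=\sqrt k\,\xi_i$, $i\in H$, therefore satisfy

$$
|z_i|\le\sqrt K,\qquad\frac1k\sum_{i\in H}z_i^2\ge\frac12-o(1),\qquad\frac1k\sum_{i\in H}z_i=b^T\xi+o(1)=o(1).
$$

Hence $k^{-1}\sum_{i\in H}(z_i)_+\ge1/(5\sqrt K)$ for large $k$, and at least $ck$ indices have $z_i\ge c$. By (3.12), only $o(k)$ indices in $H$ have $\sqrt k\,v_i\notin[\frac12,2]$. Discarding these leaves a set $S\subset H$ with

$$
|S|\ge ck,\qquad\tfrac12\le\sqrt k\,v_i\le2,\qquad c\le\xi_i/v_i\le C\qquad(i\in S).
\tag{3.13}
$$

We now build a test function supported where both ends of the chord lie on faces indexed by $S$. Let

$$
\sigma_-=\min_{i\in S}\frac{x_i}{v_i},\qquad
\sigma_+=\min_{i\in S}\frac{1-x_i}{v_i},\qquad
\sigma_0=\min\Big\{k^{-1/2},\ \min_{i\in H\setminus S}\frac{\min\{x_i,1-x_i\}}{v_i+k^{-1/2}}\Big\},
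$$

and put

$$
\chi=\big(\min\{\sigma_-,\ \sigma_+,\ \sigma_0-\sigma_-,\ \sigma_0-\sigma_+\}\big)_+ .
$$

This function is Lipschitz and vanishes on the boundary of $[0,1]^H$. It satisfies $0\le\chi\le k^{-1/2}$ and $|\partial_\xi\chi|\le C$.

The event $\sigma_0=k^{-1/2}$ is independent of $(\sigma_-,\sigma_+)$, and its probability is

$$
\prod_{i\in H\setminus S}\big(1-2k^{-1/2}(v_i+k^{-1/2})\big)\ge c .
$$

Also $\mathbb P[\sigma_->s,\ \sigma_+>t]=\prod_{i\in S}(1-(s+t)v_i)_+$. Thus $\|v_S\|_1(\sigma_-,\sigma_+)$ converges in law to a pair of independent standard exponentials, and $\|v_S\|_1$ is of order $\sqrt k$. With probability at least $c$, both $\sqrt k\,\sigma_\pm$ lie in $[\frac13,\frac23]$. Consequently $\mathbb E\chi\ge c/\sqrt k$.

On the open set $\{\chi>0\}$, the exit times of $x_H$ along $\pm v_H$ are $\tau_\pm=\sigma_\pm$. By (3.13), $\partial_\xi(\tau_--\tau_+)\ge c$ almost everywhere on that set.

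Let $D_1$ be the score of $(\chi,\xi)$, and let $D_0$ be as in (3.6). By (3.2), $\mathbb E[D_1b^Tx]=0$ and $\mathbb ED_1^2\le C$. Using (3.2) again and integrating by parts,

$$
\mathbb E[D_0D_1]=\tfrac12\,\mathbb E\big[\chi\,\partial_\xi(\tau_--\tau_+)\big]+J\,v_L^T\xi_L\,\mathbb E[\chi_{v_H}\chi].
$$

The first term is at least $c/\sqrt k$. The second has absolute value at most $k\,\|v_L\|\,k^{-1/2}\phi(v_H)=o(k^{-1/2})$. Apply (3.3) to $Z=D_0-\alpha D_1$ with the optimal $\alpha$. By (3.6),

$$
V_B\ge2\phi(v_H)-\mathbb ED_0^2+\frac{(\mathbb E[D_0D_1])^2}{\mathbb ED_1^2}\ge\frac{1-o(1)}{2k}+\frac ck .
$$

This contradicts (3.11) and completes Step 2.

**Step 3: $b$ is supported on $k$ coordinates.** By Step 2, $U_HU_H^T\succeq\frac12I$. So the rows indexed by $H$ are linearly independent, and $0\le k-|H|\le K/2$.

As long as some row has distance greater than $1/2$ from the span of these rows, add its index to $H$. There are at most $K/2$ additions. Each reduces the least singular value $\sigma\le1$ of $U_H$ by a factor of at most $5$. Indeed, if $\|U_H^Tz+z_0u_i\|=1$, then $|z_0|\le2$ and $\|z\|\le3/\sigma$. At the end, therefore, $\sigma\ge c$.

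Define $L$, $B$ and $\beta$ anew for the enlarged set $H$, and put $d=k-|H|$. Let $\Pi$ be the projection in $\mathbb R^k$ onto the orthogonal complement of the rows indexed by $H$. The weights $w_i=\|\Pi u_i\|^2$ satisfy $w_i\le1/4$ and $\sum_iw_i=d$.

Let $\mathcal E$ be the event $\sum_{i\in B}w_i\le1/2$. Outside $\mathcal E$ we have $\sum_{i\ne l\in B}w_iw_l>1/8$. Hence

$$
\mathbb P[\mathcal E^c]\le8\varepsilon^2d^2 .
$$

On $\mathcal E$, every $z\in\mathbb R^k$ satisfies

$$
\sigma\|(I-\Pi)z\|\le\|U_{B^c}z\|,\qquad
\tfrac1{\sqrt2}\|\Pi z\|\le\|U_{B^c}\Pi z\|\le\|U_{B^c}z\|+\|(I-\Pi)z\| .
$$

Thus $\|U_{B^c}z\|\ge c\|z\|$. It follows that $\|U_B\|_2^2\le1-c$ and $Q_{BB}\succeq cI$. So $\mathbb E[\Delta;\mathcal E]\le C\varepsilon\beta\le\beta/16$ for large $k$. Now (3.8) reads

$$
\frac d{2k}+\frac\beta{24}\le\frac{12800\,d^2}{k^2}.
$$

Since $d\le K/2$, this forces $d=0$ and $\beta=0$ for large $k$.

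**Step 4: the equality case.** We now know that $|H|=k$ and $b_L=0$. Let $F(x)=\mathbb E[b^Tx\mid(I-bb^T)x]$. By the law of total variance and Lemma 3.4,

$$
V=\phi(b_H)+\mathbb E\operatorname{Var}[F\mid A^Tx]\ge\frac1{\gamma(k)} .
$$

By (3.7), equality holds. So $|b_i|=k^{-1/2}$ on $H$, and $F$ is almost surely a function of $A^Tx$. After reflections, $b\ge0$ and

$$
F(x)=b^Tx-\frac{\sqrt k}2\Big(\max_{i\in H}x_i+\min_{i\in H}x_i-1\Big).
$$

For $\xi$ in the range of $Q$, we have $b^T\xi=0$ and $\partial_\xi F=0$ almost everywhere. Therefore $\xi_i+\xi_l=0$ for all distinct $i,l\in H$, which gives $\xi_H=0$. The coordinate vectors indexed by $H$ thus lie in $\operatorname{colspan}(U)$, and they span it because $|H|=k$. $\square$

The theorem also has a reading in classical statistics. Consider a linear model $Y=\mu+x$ with $\mu\in\mathcal S^\perp$, so that there are $n$ residual degrees of freedom. Least squares estimates $b^T\mu$ with variance one, and the best equivariant estimator has variance $V(A,b)$. For uniform errors and $n\ge n_0$, least squares is therefore least efficient in the location model, among all designs with any number of parameters.

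## 4. Ridge recovery on the cube

We return to $[-\sqrt3,\sqrt3]^m$. In the constructions below, $m=n+1\ge3$, $b=\mathbf 1/\sqrt m$ and $\mathcal S=b^\perp$. Define

$$
f_*(x)=\sqrt m\,\Big(\frac1m\sum_ix_i-\frac{\max_ix_i+\min_ix_i}2\Big).
\tag{4.1}
$$

This function is constant along $b$. Its gradients are multiples of $\mathbf 1/m-(e_i+e_l)/2$ for $i\ne l$. These vectors span $\mathcal S$, so $\mathcal S$ is its central subspace. The chord calculation in Section 3.2 gives

$$
f_*=\mathbb E[b^Tx\mid A^Tx],\qquad\operatorname{Var}[f_*]=1-\kappa_n^*=\frac{n(n-1)}{(n+2)(n+3)} .
\tag{4.2}
$$

### 4.1. SIR on the cube

**Theorem 4.1.** *Let $n\ge2$ and $y=f_*(x)$. For every slicing,*

$$
C_{\rm IR}=\frac{n(n-1)}{(n+2)(n+3)}\,bb^T,\qquad C_{\rm SIR}=\operatorname{Var}\big[\mathbb E[y\mid h(y)]\big]\,bb^T .
$$

*If $n\ge n_0$, then for no ridge function with $n$ directions, on a cube of any dimension, does $C_{\rm IR}$ or $C_{\rm SIR}$ have an eigenvector orthogonal to $\operatorname{colspan}(A)$ with eigenvalue greater than $1-\kappa_n^*$.*

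*Proof.* Both $f_*$ and the law of $x$ are invariant under permutations of the coordinates. Hence $\mathbb E[x\mid y]$ is a multiple of $b$, and by (4.2) it equals $y\,b$. This gives both formulas. The last claim follows from (2.1) with $\operatorname{dist}(w,\mathcal S)=1$ and Theorem 3.7. $\square$

The coefficient in $C_{\rm SIR}$ is positive whenever at least two slices have positive probability. By the law of large numbers, the leading direction computed by SIR then converges to the span of $b$.

Smoothness does not remove the effect. Approximate $f_*$ in $L^2$ by polynomials in $A^Tx$, and average them over permutations. For each resulting function, $C_{\rm IR}$ is again a multiple of $bb^T$. The coefficient is at least the squared correlation of the function with $b^Tx$, which tends to $1-\kappa_n^*$.

We next show that (2.1) is nearly attained at every larger eigenvalue. For $0<\delta<1$, let $e_n(\delta)$ be the supremum of $\operatorname{dist}(w,\operatorname{colspan}(A))^2$. The supremum is over all cubes, all ridge functions with $n$ directions, and all unit eigenvectors $w$ of $C_{\rm IR}$ with eigenvalue at least $1-\delta$.

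**Theorem 4.2.** *For all sufficiently large $n$ and all $0<\delta<1$,*

$$
\Big(1-\frac Cn\Big)\min\Big\{1,\frac\delta{\kappa_n^*}\Big\}\le e_n(\delta)\le\min\Big\{1,\frac\delta{\kappa_n^*}\Big\},
$$

*where $C$ is an absolute constant. The lower bound is realized by leading eigenvectors whose spectral gap is bounded below by a positive absolute constant.*

*Proof.* The upper bound follows from (2.1) and Theorem 3.7. For $\delta\ge\kappa_n^*$, the lower bound follows from Theorem 4.1.

Otherwise choose $\vartheta\in(0,\pi/2)$ with $\sin^2\vartheta=\delta/\kappa_n^*$. Divide the coordinates into two blocks of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $a\perp b$ be a unit vector that is constant on each block. Put

$$
u=\cos\vartheta\,a+\sin\vartheta\,b,\qquad u'=-\sin\vartheta\,a+\cos\vartheta\,b,
$$

and consider the ridge function

$$
y=\cos\vartheta\,a^Tx+\sin\vartheta\,f_*(x)=\mathbb E[u^Tx\mid A^Tx].
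$$

By symmetry within the blocks, the range of $C_{\rm IR}$ lies in $\operatorname{span}\{a,b\}$. Since $\mathbb E[u^Tx\mid y]=y$,

$$
C_{\rm IR}u=\mathbb E[xy]=u-\kappa_n^*\sin\vartheta\;b .
\tag{4.3}
$$

In particular $\lambda_1\ge u^TC_{\rm IR}u=1-\delta$.

The smaller eigenvalue on $\operatorname{span}\{a,b\}$ satisfies $\lambda_2\le1-\mathbb E\operatorname{Var}[u'^Tx\mid y]$. Condition further on the positions and values of the largest and smallest coordinates. The other $m-2$ coordinates are then independent and uniform on an interval of length $\ell=\max_ix_i-\min_ix_i$.

Let $\tilde u$ and $\tilde u'$ be the restrictions of $u$ and $u'$ to those coordinates. The output $y$ is an affine function of them with coefficient vector $\tilde u$. By the definition of $\kappa_1$,

$$
\mathbb E\operatorname{Var}[u'^Tx\mid y]\ge\kappa_1\,\mathbb E\Big[\frac{\ell^2}{12}\operatorname{dist}(\tilde u',\mathbb R\tilde u)^2\Big].
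$$

All entries of $u$ and $u'$ are $O(m^{-1/2})$, and $\mathbb E\ell^2\to12$. So the expectation on the right tends to one, uniformly in $\vartheta$. Thus $\lambda_2\le1-\kappa_1/2$ for large $n$. Since $\kappa_1\ge0.11$ by Theorem 3.5, the gap is bounded below.

Let $w$ be the leading unit eigenvector. By (4.3), the component of $u$ orthogonal to $w$ has norm at most $2\kappa_n^*\sin\vartheta/\kappa_1$. Hence

$$
\operatorname{dist}(w,\mathcal S)=|b^Tw|\ge\Big(1-\frac{2\kappa_n^*}{\kappa_1}\Big)\sin\vartheta .\qquad\square
$$

The spectral gap controls the sampling error of SIR, but on the cube it does not by itself control the bias. To certify a direction from its eigenvalue, one needs $1-\lambda$ to be small compared with $6/n$.

### 4.2. SAVE on the cube

**Theorem 4.3.** *Let $n\ge2$ and $y=f_*(x)$. For every slicing, $C_{\rm SAVE}=\nu_1bb^T+\nu_2AA^T$, where*

$$
\nu_1\ge\lambda_1(C_{\rm SIR})^2,\qquad\nu_2\le\frac1{n+1}\Big(\frac45+\frac2n\Big).
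$$

*The same statement holds with $C_{\rm AVE}$ and $C_{\rm IR}$. In particular, for $n\ge6$ the leading eigenspace of $C_{\rm AVE}$ is spanned by $b$.*

*Proof.* Permutation symmetry gives $\mathbb E[A^Tx\mid h(y)]=0$ and

$$
\operatorname{Cov}[x\mid h(y)]=s_1\,bb^T+s_2\,AA^T,\qquad s_2=\mathbb E\big[\|A^Tx\|^2/n\mid h(y)\big].
$$

Therefore $\nu_i=\mathbb E(1-s_i)^2$. By Jensen's inequality, $\nu_1\ge(1-\mathbb Es_1)^2=\lambda_1(C_{\rm SIR})^2$.

The variable $\|A^Tx\|^2/n$ is the sample variance of the $n+1$ coordinates. It has mean one, and each coordinate has fourth moment $9/5$. So

$$
\nu_2\le\operatorname{Var}\big[\|A^Tx\|^2/n\big]=\frac1{n+1}\Big(\frac95-\frac{n-2}n\Big).
$$

The argument is unchanged without slicing. In that case the two bounds at $n=6$ are $25/144>17/105$. The first increases with $n$ and the second decreases. $\square$

For large $n$, both unsliced matrices have one dominant eigenvalue, and they agree on its eigenvector. Agreement between the two methods therefore does not rule out this bias.

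## 5. Examples

### 5.1. A linear function of two inputs

Take $f(x)=3x_1-x_2$ on the square, so that $b=(1,3)^T/\sqrt{10}$. Lemma 3.4(a) gives

$$
V=12\phi(b)=\frac{20}3\int_0^1t\,(1-t)\Big(1-\frac t3\Big)\,dt=\frac{25}{27}.
$$

The matrix $C_{\rm IR}$ has eigenvalues $1$ and $2/27$, although $f$ has one ridge direction. Since $\kappa_1^*=1$, the formula of Theorem 3.7 fails for $n=1$.

### 5.2. Mean minus midrange with ten inputs

Take $f_*$ with $m=10$, the input dimension of the quadratic tests in [1]. Then $C_{\rm IR}=\frac6{11}bb^T$. The matrix $C_{\rm AVE}$ has an eigenvalue of at least $36/121\approx0.30$ along $b$, and its other nine eigenvalues are at most $23/225\approx0.10$. Both spectra suggest a one-dimensional ridge along $b$. The central subspace is the nine-dimensional complement of $b$.

### 5.3. Beta inputs

Let $p$ be the standardized $\operatorname{Beta}(\alpha,\alpha)$ density with $\alpha\ge1$. Near an endpoint, $\sqrt p$ behaves like $t^{(\alpha-1)/2}$, where $t$ is the distance to that endpoint. Separating distances below and above $\theta$ gives, as $\theta\to0$,

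$$
1-a(\theta)\asymp\theta^\alpha+\theta^2\int_\theta^1t^{\alpha-3}\,dt .
$$

Theorem 3.3 then gives, with constants depending on $\alpha$,

$$
\kappa_n(p)\asymp
\begin{cases}
n^{1-2/\alpha},&1\le\alpha<2,\\
1/\log(n+1),&\alpha=2,\\
1,&\alpha>2.
\end{cases}
$$

Within this family, $\kappa_n(p)$ stays bounded away from zero exactly when the density vanishes faster than linearly at the ends of its range.

## 6. Summary and conclusion

For Gaussian inputs, the sampling bounds of [1] control the distance from the computed directions to the central subspace. For uniform inputs a bias must be added. For SIR this bias obeys (2.1) with a constant $\kappa_n$ of order $1/n$, whatever the number of inputs. For large $n$ the constant is exactly $6(n+1)/((n+2)(n+3))$, and the mean minus the midrange attains the bound. For independent inputs with any common log-concave density, the order of the constant is given by the Hellinger scale of that density.

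We have not determined $\kappa_n$ exactly for small $n$, nor the least valid $n_0$. For SAVE we have given an example of failure but no counterpart of the upper bound (2.1).
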